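\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The phase transition for stable recovery of spherical harmonic\\ expansions with proportional sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many point samples are needed to recover an arbitrary $s$-sparse expansion in the first $N$ spherical harmonics stably, when $s/N\to\eps>0$. For independent samples from any positive continuous density there is a sharp threshold, given by an explicit formula. Above it, the $L_1$ error tends to zero with the noise uniformly in $N$, and noise is amplified at most quasi-polynomially in $L_2$. Below it, noise of size $e^{-c\sqrt N}$ can defeat any decoder. The threshold is $N$ for the surface measure and $N\arccos(1-\eps)$ for the measure $d\phi\,d\theta$. We identify the optimal density, which needs about $1.08\sqrt{sN}$ samples for small $\eps$, and show that no point set does better. The decoder that attains the threshold searches over supports and is not efficient.
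\end{abstract}

\section{Introduction}

Rauhut and Ward \cite{RW} showed that $\ell_1$-minimization recovers $s$-sparse combinations of the first $N$ spherical harmonics from $m\gtrsim sN^{1/4}\log^4N$ samples drawn from the measure $d\phi\,d\theta$. They expected that this bound could be improved, and they computed phase diagrams that depend strongly on the sampling measure. Burq, Dyatlov, Ward and Zworski \cite{BDWZ} lowered $N^{1/4}$ to $N^{1/6}$ with another measure, and asked whether some sampling strategy removes the factor altogether. See \cite{BBM} for the rotation group and \cite{BDJR} for better logarithmic factors. A phase diagram concerns the regime in which $s$, $m$ and $N$ are proportional. There these bounds exceed $N$, and they do not tell us how many samples are needed or where to place them.

We answer both questions in that regime. Exact uniqueness is not the issue, since by analyticity $2s$ random points almost surely determine every $s$-sparse expansion (see \cite{APSS} for a general principle of this kind). The issue is stability. We show that it is decided by whether the local density of samples everywhere exceeds an explicit function $\kappa_\eps$ of the latitude. For small $\eps=s/N$ the best possible number of samples is about $1.08\sqrt{sN}$. In particular, no sampling strategy achieves stable recovery from $Cs\log^C(eN/s)$ samples.

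The necessity of such a condition is in the spirit of Landau's density theorem \cite{La} and of Marzo's version for the full polynomial space on the sphere \cite{Ma}. Sampling according to a Christoffel function is known to suffice after logarithmic oversampling, for one subspace \cite{CM} and for nonlinear models \cite{ACD}. Sharp thresholds for stable recovery with unrestricted decoders were obtained by Wu and Verd\'u \cite{WV} for random signals and Gaussian or freely chosen matrices. Our main task is to prove sufficiency for point samples with no loss in the density, for exponentially many supports at once. We do not use the restricted isometry property. We combine a comparison of determinants with a Remez inequality that holds on average over the sphere.

\section{Background and notation}

Let $\mu$ be the surface measure on $S^2$, normalized to have mass one. We write $\|\cdot\|_p$ for the norm of $L_p(\mu)$ and $\avg_A$ for the average over a set $A$. A point $x$ has colatitude $\phi\in[0,\pi]$ and longitude $\theta\in[0,2\pi)$. The standard spherical harmonics $Y_\ell^k$, $|k|\le\ell$, are taken orthonormal in $L_2(\mu)$. Those with $\ell<D$ span the space $\cH$ of polynomials of degree less than $D$ on $S^2$, which has dimension $N=D^2$. An element of $\cH$ is \emph{$s$-sparse} if at most $s$ of its coefficients in this basis are nonzero.

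If $W\subset\cH$ is a subspace with orthonormal basis $(f_i)$, we call $K_W=N^{-1}\sum_i|f_i|^2$ its \emph{Christoffel function}. The addition theorem gives $K_\cH=1$. Hence
\[
0\le K_W\le1,\qquad N\int K_W\,d\mu=\dim W,\qquad \|f\|_\infty^2\le N\|f\|_2^2\quad(f\in\cH).
\]

A \emph{sampling density} is a continuous function $w:S^2\to(0,\infty]$ with $\int w\,d\mu=1$. Given $0<\eps\le1$ and $\delta>0$, we put
\[
s=\lfloor\eps N\rfloor,\qquad m=\lceil\delta N\rceil,
\]
and draw $x_1,\dots,x_m$ independently from $w\,d\mu$. We write $\|f\|_X^2=N^{-1}\sum_j|f(x_j)|^2$, and use the same norm for vectors in $\C^m$. The parameters $\eps,\delta,w$ are fixed. The positive constants $c,C$ may depend on them but not on $N$. \emph{With high probability} means with probability tending to one as $N\to\infty$.

The thresholds are expressed through
\begin{equation}\label{kappa}
\kappa_\eps(x)=\frac2\pi\arccos\Big(\Big(1-\frac{\eps}{\sin\phi}\Big)_+\Big),\qquad
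\delta_w(\eps)=\max_{S^2}\frac{\kappa_\eps}{w},\qquad
\delta_*(\eps)=\int\kappa_\eps\,d\mu .
\end{equation}
The function $\kappa_\eps$ is continuous and positive, and equals $1$ where $\sin\phi\le\eps$. Clearly $\delta_w(\eps)\ge\delta_*(\eps)$, with equality exactly for $w=\kappa_\eps/\delta_*(\eps)$.

\section{Main results}

The first theorem says when the samples control every sparse polynomial. For $0<\sigma\le1$ let
\[
\omega(\sigma)=C\exp\big(-c\log^{1/10}(1/\sigma)\big).
\]
This function does not depend on $N$ and tends to zero with $\sigma$.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] If $\delta>\delta_w(\eps)$, then with high probability every $s$-sparse $f$ satisfies
\begin{gather}
\|f\|_2\le\exp(C\log^{10}N)\,\|f\|_X,\label{L2}\\
\|f\|_1\le\omega(\sigma)\quad\text{whenever }\|f\|_2\le1\text{ and }\|f\|_X\le\sigma\le1.\label{L1}
\end{gather}
\item[(b)] If $\delta<\delta_w(\eps)$, then with high probability there is an $s$-sparse $f$ with
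\begin{equation}\label{hidden}
\|f\|_2=1,\qquad\|f\|_1\ge c,\qquad\max_j|f(x_j)|\le e^{-c\sqrt N}.
\end{equation}
\item[(c)] If $\delta<\delta_*(\eps)$ and $N$ is large, then an $s$-sparse $f$ with \eqref{hidden} exists for \emph{every} choice of $m$ points.
\end{enumerate}
\end{theorem}

Suppose now that we observe $y_j=g(x_j)+e_j$, where $g$ is $s$-sparse, $\|g\|_2\le1$ and $\|e\|_X\le\sigma\le1$. Let
\begin{equation}\label{decoder}
\widehat g\in\arg\min\|f\|_2\quad\text{subject to}\quad f\text{ is $s$-sparse},\quad\|f-y\|_X\le\sigma .
\end{equation}
Although $\widehat g-g$ may have $2s$ terms, the threshold for a signal chosen before the points is still $\delta_w(\eps)$. A \emph{decoder} is any measurable map that assigns a function on $S^2$ to the points and the data.

\begin{theorem}\label{recovery}
\begin{enumerate}
\item[(a)] Let $\delta>\delta_w(\eps)$, and fix any $s$-sparse $g$ with $\|g\|_2\le1$. With probability tending to one, at a rate independent of $g$, we have for all $\sigma$ and $e$ as above
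\begin{equation}\label{errors}
\|g-\widehat g\|_1\le2\omega(\sigma),\qquad\|g-\widehat g\|_2\le2\exp(C\log^{10}N)\,\sigma .
\end{equation}
\item[(b)] Let $\delta<\delta_w(\eps)$ and let $N$ be large. For every decoder there is an $s$-sparse $g$ with $\|g\|_2=1$ such that, with probability at least $c$, some noise with $\max_j|e_j|\le e^{-c\sqrt N}$ causes an $L_1$ error of at least $c$.
\item[(c)] Let $\eps\le1/2$. If $\delta>\delta_w(2\eps)$, then with high probability \eqref{errors} holds for all $s$-sparse $g$ with $\|g\|_2\le1$ simultaneously. If $\delta<\delta_w(2\eps)$, then with high probability there are two such polynomials at $L_1$ distance at least $c$ whose samples differ by at most $e^{-c\sqrt N}$.
\end{enumerate}
\end{theorem}

The thresholds are exact, but we do not claim that the moduli in \eqref{L2} and \eqref{L1} are optimal. They are weaker than the Lipschitz bounds that follow from a restricted isometry. We also do not know whether a polynomial-time decoder reaches the thresholds.

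\section{Phase diagrams}

For the two measures compared in \cite{RW}, and for the optimal one, formula \eqref{kappa} gives the following curves.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|l|l}
\text{sampling measure}&\text{threshold for }m/N&\text{as }\eps\to0\\ \hline
\sin\phi\,d\phi\,d\theta&1&1\\
d\phi\,d\theta&\arccos(1-\eps)&\approx1.41\sqrt\eps\\
\kappa_\eps\sin\phi\,d\phi\,d\theta&\frac2\pi\int_0^{\pi/2}\arccos\big((1-\eps/\sin\phi)_+\big)\sin\phi\,d\phi&\approx1.08\sqrt\eps
\end{array}
\]
In the first row the maximum in \eqref{kappa} is attained at the poles. Thus the surface measure permits no undersampling at all, however small $\eps>0$ is.

In the second row $w=2/(\pi\sin\phi)$, so $\kappa_\eps/w=a\arccos((1-\eps/a)_+)$ with $a=\sin\phi$. This increases with $a$. Indeed, for $a\ge\eps$ it equals $\eps b/(1-\cos b)$ with $b=\arccos(1-\eps/a)$, and $b/(1-\cos b)$ decreases on $(0,\pi/2]$. So the maximum is attained at the equator, and the product measure beats the surface measure exactly when $\eps<1-\cos1\approx0.46$.

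In the third row the limiting constant is $\frac{2\sqrt2}\pi\int_0^{\pi/2}\sqrt{\sin\phi}\,d\phi$. As $\eps\to0$ the optimal measure tends to a multiple of $\sqrt{\sin\phi}\,d\phi\,d\theta$, the geometric mean of the other two.

These curves concern the worst support and the best decoder. They are not predictions for the experiments in \cite{RW,BDWZ}, which use random supports and $\ell_1$-minimization.

\section{Sparse recovery via Christoffel functions}

The positive results follow from a theorem about an arbitrary orthonormal basis $\psi_1,\dots,\psi_N$ of $\cH$. For a set $S$ of indices let $W_S$ be the span of $(\psi_j)_{j\in S}$, and write $K_S=K_{W_S}$. Put $\lambda=\min(\delta w,2)$. Fix $R\ge1$ and $0<\gamma\le\min(1,\min\lambda)$. In this section constants may also depend on $R$ and $\gamma$.

\begin{definition}
The support $S$ is \emph{admissible} if, for every $x\in S^2$, the average of $K_S$ over the cap with center $x$ and radius $R/D$ is at most $\lambda(x)-\gamma$.
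\end{definition}

\begin{theorem}[Stability above the Christoffel density]\label{density}
Fix $g_0\in\cH$. With high probability, \eqref{L2} and \eqref{L1} hold for all admissible $S$ and all $f\in W_S+\C g_0$. The constants and the bound on the probability do not depend on the basis or on $g_0$.
\end{theorem}

The proof considers the region where $f$ exceeds a given level. If $f$ is small at the samples, a slight increase of the level halves this region. Proposition \ref{local} gives the estimate behind this for one subspace. Lemma \ref{few} shows that few subspaces need to be considered.

\subsection{Cells}

Let $n_0$ be a large constant, let $n_1=\lceil\log_2N\rceil$, and let $n$ be an integer with $n_0\le n\le n_1$. Constants will not depend on $n$ or $n_0$. Put
\[
M=n^{10},\qquad\tau=n^{-1.1},\qquad\Theta=n^{3.2},\qquad\eta=\gamma/10 .
\]
Divide each face of a cube into $\lfloor D/n\rfloor^2$ equal squares and project radially onto $S^2$. The resulting \emph{cells} $Q$ have diameter and perimeter at most $Cn/D$, and $r_Q:=N\mu(Q)$ lies between $cn^2$ and $Cn^2$. Let
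\[
m_Q=\Big\lfloor N\int_Q\lambda\,d\mu-\eta r_Q\Big\rfloor,\qquad\text{so that}\quad5\eta r_Q\le m_Q\le2r_Q .
\]
Replacing $K_S$ by its cap averages changes $\int_QK_S\,d\mu$ by at most the measure of the $R/D$-neighborhood of $\partial Q$, which is $O(\mu(Q)/n)$. So every admissible $S$ satisfies
\begin{equation}\label{slack}
N\int_QK_S\,d\mu\le m_Q-8\eta r_Q .
\end{equation}

Keep each $x_j$ independently with probability $\lambda(x_j)/(\delta w(x_j))$. Call $Q$ \emph{full} if it contains at least $m_Q$ kept points, and in that case let $I_Q$ consist of the first $m_Q$ of their indices. The expected number of kept points in $Q$ is at least $m_Q+\eta r_Q$. By Chernoff's bound, $Q$ is full with probability at least $1-e^{-cn^2}$. We claim that with high probability, for all $n_0\le n\le n_1$,
\begin{equation}\label{full}
\text{the cells that are not full have total measure at most }\tau2^{-n}.
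\end{equation}
By Markov's inequality, \eqref{full} fails with probability at most $2^{-n}$. For fixed $n$ this probability also tends to zero as $N\to\infty$: changing one point changes the measure in question by $O(n^2/N)$, so its variance is $O(n^4/N)$ by the Efron--Stein inequality. Dominated convergence in the sum over $n$ proves the claim.

For a given $n$ we now condition on which points are kept and on the cells that contain them, and we assume \eqref{full}. The kept points are then independent, and
\begin{equation}\label{cond}
\mathbb P(x_j\in A)\le\frac2\gamma\,\frac{\mu(A)}{\mu(Q)}\qquad(j\in I_Q,\ A\subset Q).
\end{equation}

\subsection{An averaged Remez inequality}

We use the following result of Kovrijkine \cite[Lemma 1]{Ko}. If $\Phi$ is entire, $|\Phi(0)|\ge1$ and $|\Phi|\le e^\Delta$ on the disc $|z|\le4$, then $\sup_{[0,1]}|\Phi|\le(C/|A|)^{\Delta/\log2}\sup_A|\Phi|$ for every $A\subset[0,1]$ of positive measure. In particular
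\begin{equation}\label{kov}
\big|\{z\in[0,1]:|\Phi(z)|\le e^{-t}\}\big|\le C2^{-t/\Delta}.
\end{equation}
The point of the next lemma is that, on a typical cell, the exponent $\Delta$ is much smaller than the logarithm of the size of the polynomial.

\begin{lemma}\label{remez}
Let $L\ge n$, and let $p$ be a real polynomial of degree at most $2D$ with $p\ge1$ on $S^2$. There are numbers $\Delta_Q\ge1$ such that, for all $t\ge0$ and every union $T$ of cells,
\begin{gather}
\mu\{x\in Q:\log p(x)\le\sup_Q\log p-t\}\le C2^{-t/\Delta_Q}\mu(Q),\label{small}\\
\sum_{Q\subset T}\mu(Q)\Delta_Q\le CL\mu(T)+\frac{Cn}L\int_{S^2}\log p\,d\mu+\int_{T^c}\log p\,d\mu .\label{doubling}
\end{gather}
Moreover, every $f\in\cH$ satisfies
\begin{equation}\label{PP}
\sum_Q\mu(Q)\sup_Q|f|^2\le e^{Cn}\|f\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_\rho(t)=\rho/(\pi(t^2+\rho^2))$, and let $P$ be a trigonometric polynomial of degree at most $2D$. The Poisson inequality for the bounded analytic functions $e^{\pm2iDz}P(z)$ in the two half-planes gives
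\begin{equation}\label{up}
\log|P(t\pm i\rho)|\le(\Pi_\rho*\log|P|)(t)+2D\rho .
\end{equation}
If $P>0$ on $\R$, then also
\begin{equation}\label{down}
\log P(t)\le(\Pi_\rho*\log P)(t)+2D\rho .
\end{equation}
To see this, write $P(t)=|q(e^{it})|^2$ by the Fej\'er--Riesz theorem, where $q$ has degree at most $2D$ and all its zeros $a$ satisfy $|a|>1$. Then $(\Pi_\rho*\log P)(t)=\log|q(e^{it-\rho})|^2$, and $|e^{it-\rho}-a|^2\ge e^{-\rho}|e^{it}-a|^2$ for each zero.

For $t\in\R^3$ let $\mathcal R(t)$ be the product of the rotations by $t_1,t_2,t_3$ about the three coordinate axes. Put $F_x(t)=p(\mathcal R(t)x)$. This is a trigonometric polynomial of degree at most $2D$ in each variable. The map $t\mapsto\mathcal R(t)x$ is a submersion at $0$, uniformly in $x$. So there is $b=Cn/D$ such that, for $x\in\overline Q$, the image of the ball $|t|\le b$ contains $Q$, and the image of the uniform distribution on this ball dominates $c$ times the uniform distribution on $Q$.

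Let $\rho=L/D$ and
\[
U(x)=\int_{\R^3}\log F_x(t)\,\Pi_\rho(t_1)\Pi_\rho(t_2)\Pi_\rho(t_3)\,dt .
\]
Then $U\ge0$, and $\int U\,d\mu=\int\log p\,d\mu$ by rotation invariance. Both partial derivatives of $\log\Pi_\rho(t)$ are at most $1/\rho$ in modulus, so
\begin{equation}\label{harnack}
(\Pi_{\rho'}*\Pi_\rho)(t-t')=\Pi_{\rho+\rho'}(t-t')\le e^{(\rho'+|t'|)/\rho}\,\Pi_\rho(t).
\end{equation}
Apply \eqref{up} and then \eqref{down} in each variable. Since $\log F_x\ge0$ on $\R^3$, inequality \eqref{harnack} yields
\[
\log|F_x(z)|\le V(x):=(1+Cn/L)\,U(x)+CL\qquad(z\in\C^3,\ |z|\le4b).
\]
Define $\Delta_Q=1+\min_{\overline Q}(V-\log p)$. Bounding the minimum by the average gives \eqref{doubling}.

Let $x$ attain this minimum. Then $\sup_Q\log p\le\log p(x)+\Delta_Q$. For each unit vector $a\in\R^3$, inequality \eqref{kov} applies to $\Phi(z)=F_x(zba)/p(x)$ with $\Delta=\Delta_Q$. Integration over the ball in polar coordinates gives \eqref{small}.

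Finally, \eqref{down} requires only positivity. With $\rho=n/D$, it combines with Jensen's inequality and \eqref{harnack} to give $\sup_Qp\le e^{Cn}\int F_x(t)\prod_i\Pi_\rho(t_i)\,dt$ for $x\in Q$. Integrate over $x$ and let $p$ decrease to $|f|^2$. This proves \eqref{PP}.
\end{proof}

\subsection{One subspace on one region}

Let $T$ be a union of cells with $\mu(T)\ge2^{-n}$, and put $r=N\mu(T)$. Let $I$ be the union of the sets $I_Q$ over the full cells $Q\subset T$, so that $|I|\le2r$. For a subspace $W\subset\cH$ put $k_Q=N\int_QK_W\,d\mu$. We say that $W$ \emph{fits} $T$ if
\begin{equation}\label{fits}
\dim W\le3r\qquad\text{and}\qquad\sum_{Q\subset T}(k_Q-m_Q+4\eta r_Q)_+\le5\tau r/\eta .
\end{equation}

\begin{proposition}\label{local}
Let $W$ be a fixed subspace that fits $T$. With conditional probability at least $1-\exp(-cn^{2.1}r)$, every $f\in W$ with
\[
G(f):=e^{-M}\|f\|_2^2+\int_{T^c}|f|^2\,d\mu+\frac1N\sum_{j\in I}|f(x_j)|^2\le\mu(T)
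\]
satisfies $\avg_Q|f|^2\le e^{C\tau M}$ on cells $Q\subset T$ of total measure at least $\frac34\mu(T)$.
\end{proposition}

We lower the weights of the samples, cell by cell, until a fixed fraction of the samples in each cell becomes redundant. Lemma \ref{remez} spreads the resulting bound from the redundant samples to the whole cell. A comparison of determinants then shows that the weights were hardly lowered at all. The variational choice of weights is borrowed from the scaling arguments of Barthe \cite{Ba} and Gurvits \cite{Gu}.

\begin{proof}
Let $h=(h_Q)$ be a nonnegative vector indexed by the full cells in $T$, and let $B\subset I$. Define a quadratic form on $W$ by
\[
G_{h,B}(f)=e^{-M}\|f\|_2^2+\int_{T^c}|f|^2\,d\mu+\frac1N\sum_Qe^{-h_Q}\sum_{j\in B\cap I_Q}|f(x_j)|^2\le G(f).
\]
Determinants and traces of forms are taken relative to the $L_2$ inner product on $W$. By Gram--Schmidt from a fixed basis of $W$, choose a basis $(e_i)$ with $G_{h,B}(\sum\xi_ie_i)=|\xi|^2/N$. Put
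\[
v_{h,B}(x)=\sum_i|e_i(x)|^2=\sup_{f\in W\setminus\{0\}}\frac{|f(x)|^2}{N\,G_{h,B}(f)} .
\]
This function decreases as $B$ grows, and it satisfies
\begin{equation}\label{v}
v_{h,B}\le e^M,\qquad\int_{T^c}v_{h,B}\,d\mu\le\frac{\dim W}N\le3\mu(T).
\end{equation}

\emph{Step 1: the good event.} Consider all triples $(h,B,\xi)$ in which $h$ has entries in $\{0,\dots,M\}$, $B\subset I$, and $\xi\in(\Z+i\Z)^{\dim W}$ has $|\xi|\le4\sqrt r$. Since $T$ has at most $Cr/n^2$ cells, there are at most $e^{Cr}$ triples. To each we attach
\[
p=1+v_{h,B}+\Big|\sum_i\xi_ie_i\Big|^2,\qquad A_Q=\{x\in Q:\log p(x)\le h_Q+n\}.
\]
Call a full cell $Q\subset T$ \emph{hit} if $x_j\in A_Q$ for at least $\eta m_Q/8$ indices $j\in I_Q\setminus B$. Call it \emph{thin} if $\mu(A_Q)\le e^{-\Theta}\mu(Q)$. The good event is that, for every triple, the cells that are both hit and thin have total measure at most $\tau\mu(T)$.

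For a fixed triple, $p$ depends only on $(x_j)_{j\in B}$. Failure requires at least $c\tau r$ of the other points to fall into the sets $A_Q$ of thin cells. By \eqref{cond} this has probability at most $2^{2r}(2e^{-\Theta}/\gamma)^{c\tau r}$. Since $\tau\Theta=n^{2.1}$, a union bound shows that the good event has the stated probability. From now on we fix points for which it holds.

For each triple, $\int_{T^c}(p-1)\,d\mu\le19\mu(T)$ and $\int_T(p-1)\,d\mu\le19e^M\mu(T)$. Hence $\int_{T^c}\log p\,d\mu\le19\mu(T)$, and Jensen's inequality gives $\int\log p\,d\mu\le CM\mu(T)$. Lemma \ref{remez} with $L=n^{5.5}$ gives $\sum_{Q\subset T}r_Q\Delta_Q\le Cn^{5.5}r$. If $Q$ is not thin, \eqref{small} gives $\sup_Q\log p\le h_Q+C\Theta\Delta_Q$. As $\Theta n^{5.5}\le\tau M$, every triple satisfies
\begin{equation}\label{hit}
\sum_{Q\text{ hit}}r_Q\min\big\{2M,\ (\sup_Q\log p-h_Q)_+\big\}\le C\tau Mr .
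\end{equation}

\emph{Step 2: the weights.} Let $Z(h)=\sum_{B\subset I}\det G_{h,B}$. From now on $h$ denotes a minimizer, over nonnegative real vectors, of
\[
\log Z(h)+(1-\eta)\sum_Qm_Qh_Q .
\]
It exists because $Z\ge e^{-M\dim W}$. We have $\log Z(0)\le|I|\log2+\tr G\le Cr$, so comparison with the zero vector gives
\begin{equation}\label{upperdet}
\log\det G_{h,I}+(1-\eta)\sum_Qm_Qh_Q\le Cr .
\end{equation}

Choose $B$ at random with probability $\det G_{h,B}/Z(h)$. For $j\in I_Q$ put $a_j=e^{-h_Q}v_{h,B\setminus\{j\}}(x_j)$. Adding $j$ to $B\setminus\{j\}$ multiplies the determinant by $1+a_j$. Therefore
\[
\mathbb P\big(j\notin B\mid B\setminus\{j\}\big)=\frac1{2+a_j},\qquad
-\frac{\partial\log Z}{\partial h_Q}=\sum_{j\in I_Q}\E\,\frac{a_j}{2+a_j}.
\]
By minimality the last sum is at most $(1-\eta)m_Q$, with equality if $h_Q>0$. Since $a_j\le e^{M-h_Q}$, the equality forces $h_Q\le M$. The inequality says that $\sum_{j\in I_Q}\E(2+a_j)^{-1}\ge\eta m_Q/2$. So the expected number of $j\in I_Q\setminus B$ with $a_j\le4/\eta$ is at least $\eta m_Q/4$. This number never exceeds $m_Q$. Hence, for each full $Q\subset T$, with probability at least $\eta/8$,
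\begin{equation}\label{redundant}
v_{h,B}(x_j)\le(4/\eta)e^{h_Q}\quad\text{for at least $\eta m_Q/8$ indices }j\in I_Q\setminus B .
\end{equation}

\emph{Step 3: from samples to cells.} Let $f\in W$ with $G(f)\le\mu(T)$. For $Q\subset T$ put
\[
u_Q=\min\Big\{2M,\ \log\big(1+\sup_Qv_{h,I}+\avg_Q|f|^2\big)\Big\},
\]
and set $h_Q=0$ if $Q$ is not full. We claim that
\begin{equation}\label{uh}
\sum_{Q\subset T}r_Q(u_Q-h_Q)_+\le C\tau Mr .
\end{equation}
Call a full cell \emph{quiet} if $\sum_{j\in I_Q}|f(x_j)|^2\le r_Q/\tau$. We have $\sum_{j\in I}|f(x_j)|^2\le r$. Together with \eqref{full}, this shows that all other cells of $T$ have total measure at most $2\tau\mu(T)$. They contribute at most $4\tau Mr$ to \eqref{uh}.

Draw $B$ as in Step 2, and write $v=v_{\lfloor h\rfloor,B}$, so that $v\le v_{h,B}\le3v$. Expand $f$ in the basis $(e_i)$ that belongs to $(\lfloor h\rfloor,B)$. Its coefficient vector has norm at most $\sqrt r$. Round the real and imaginary parts to adjacent integers, independently and without bias. This gives a vector $\xi$ with $|\xi|\le\sqrt r+\sqrt{6r}\le4\sqrt r$, and a function $\widetilde f=\sum\xi_ie_i$ with
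\[
\E\big(|\widetilde f(x)-f(x)|^2\mid B\big)\le v(x)\qquad(x\in S^2).
\]
For every outcome, $(\lfloor h\rfloor,B,\xi)$ is one of the triples of Step 1, with $p=1+v+|\widetilde f|^2$.

Fix a quiet cell $Q$. Since $|I_Q|\le Cn^2$, Markov's inequality shows that, given $B$, with probability at least $1/2$,
\[
|\widetilde f(x_j)-f(x_j)|^2\le n^3v(x_j)\quad\text{for all }j\in I_Q,\qquad\avg_Q|\widetilde f-f|^2\le n^3\sup_Qv .
\]
With probability at least $\eta/16$ these bounds and \eqref{redundant} all hold. In that case $p(x_j)\le Cn^4e^{h_Q}\le e^{\lfloor h_Q\rfloor+n}$ for the indices in \eqref{redundant}, so $Q$ is hit. In that case we also have $u_Q\le\log(Cn^3\sup_Qp)\le n+\sup_Q\log p$. The term of $Q$ in \eqref{hit} is then at least $r_Q((u_Q-h_Q)_+-n)$. Taking the expectation of \eqref{hit} over $B$ and $\xi$ proves \eqref{uh}.

\emph{Step 4: comparing determinants.} Let $\chi=e^{-u_Q}$ on each $Q\subset T$ and $\chi=1$ off $T$. Consider the form $P(g)=\int\chi|g|^2\,d\mu$ on $W$. By \eqref{v} we have $\chi v_{h,I}\le1$ on $T$, and
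\[
\log\det P-\log\det G_{h,I}\le\tr(G_{h,I}^{-1}P)=N\int\chi v_{h,I}\,d\mu\le4r .
\]
Jensen's inequality, applied to each element of an orthonormal eigenbasis of $P$, gives
\[
\log\det P\ge N\int K_W\log\chi\,d\mu=-\sum_{Q\subset T}k_Qu_Q .
\]
Insert these bounds in \eqref{upperdet}, and use \eqref{uh} to replace $h_Q$ by $u_Q$. We obtain
\[
\sum_{Q\subset T}\big((1-\eta)m_Q-k_Q\big)u_Q\le C\tau Mr .
\]
Here $(1-\eta)m_Q-k_Q\ge2\eta r_Q-(k_Q-m_Q+4\eta r_Q)_+$ and $0\le u_Q\le2M$. So \eqref{fits} gives $\sum_{Q\subset T}r_Qu_Q\le C\tau Mr$. By Markov's inequality, $u_Q\le4C\tau M<2M$ on at least three quarters of $T$.
\end{proof}

\subsection{Reducing the number of supports}

When $T$ is small, the probability in Proposition \ref{local} does not allow a union bound over all supports. We replace them by a family whose size is governed by $r$.

\begin{lemma}\label{few}
Let $T$ be a union of cells with $\mu(T)\ge2^{-n}$. There is a deterministic family $\mathcal W_T$ of at most $\exp(Cn^2r)$ subspaces that fit $T$, with the following property. For every admissible $S$ there is $W\in\mathcal W_T$ such that
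\[
\dist(f,W)^2\le e^{Cn}\int_{T^c}|f|^2\,d\mu\qquad(f\in W_S+\C g_0),
\]
where the distance is taken in $L_2$.
\end{lemma}

\begin{proof}
The form $\int_T|f|^2\,d\mu$ on $\cH$ has trace $r$. Let $H$ be spanned by $g_0$ and the eigenvectors with eigenvalue at least $1/2$. Then $\dim H\le2r+1\le3r$, and $\dist(f,H)^2\le2\int_{T^c}|f|^2\,d\mu$ for all $f\in\cH$.

Let $b_j$ be the orthogonal projection of $\psi_j$ onto $H$, and let $\beta=\tau\mu(T)$. For a set $J$ of indices consider the operator $A_J=\sum_{j\in J}b_jb_j^*$ on $H$, which satisfies $0\le A_J\le1$. Let $V_J$ be spanned by its eigenvectors with eigenvalue at most $\beta$. We let $\mathcal W_T$ consist of those spaces $V_J+\C g_0$ that fit $T$ and have $|J|\le3r\log_2(1+1/\beta)$. Since $|J|\le Cnr$ and $N\le2^nr$, there are at most $\exp(Cn^2r)$ of them.

Given $S$, start with $J=\emptyset$. As long as some $j\notin S$ has $b_j^*(\beta+A_J)^{-1}b_j>1$, add it to $J$. Such a $j$ is not already in $J$. Each step at least doubles $\det(\beta+A_J)$, which stays between $\beta^{\dim H}$ and $(1+\beta)^{\dim H}$. So the process stops with $|J|\le3r\log_2(1+1/\beta)$. Put $V=V_J$ and $W=V+\C g_0\subset H$.

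We check that $W$ fits $T$. For $j\notin S$, the projection of $\psi_j$ onto $V$ has squared norm at most $2\beta\,b_j^*(\beta+A_J)^{-1}b_j\le2\beta$. Split each element of an orthonormal basis of $V$ into its components in $W_S$ and in $W_S^\perp$. The squared moduli of the first components sum to at most $NK_S$ pointwise, by Bessel's inequality. The squared norms of the second components sum to at most $2\beta N=2\tau r$. The space $W$ has at most one further basis vector. Hence
\[
K_W\le(1+\eta)K_S+K',\qquad K'\ge0,\qquad N\int K'\,d\mu\le(1+1/\eta)\,2\tau r+1\le5\tau r/\eta .
\]
With \eqref{slack} and $K_S\le1$ this gives \eqref{fits}.

Finally let $f=g+ag_0$ with $g\in W_S$ and $a\in\C$, and let $g_1$ be the projection of $g$ onto $H$. Then $\|g-g_1\|_2=\dist(f,H)$. Since $J\cap S=\emptyset$,
\[
\beta\dist(g_1,V)^2\le\langle A_Jg_1,g_1\rangle=\sum_{j\in J}|\langle g_1-g,\psi_j\rangle|^2\le\|g-g_1\|_2^2 .
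\]
Thus $\dist(f,W)^2\le\dist(g,V)^2\le(1+1/\beta)\dist(f,H)^2$, and $1/\beta\le e^{Cn}$.
\end{proof}

\subsection{Proof of Theorem \ref{density}}

Fix $n$. A region $T$ of $k$ cells has $cn^2k\le r\le Cn^2k$. If $\mu(T)\ge2^{-n}$, the sphere has at most $C2^nk$ cells, so there are at most $e^{Cnk}$ such regions. By a union bound, the conclusion of Proposition \ref{local} holds for all $T$ with $\mu(T)\ge2^{-n}$ and all $W\in\mathcal W_T$, except with conditional probability at most
\[
N\exp\big(-cn^{2.1}\max(1,2^{-n}N)\big).
\]
For large $N$ this is at most $1/N$, whatever the value of $n$. So with high probability these conclusions and \eqref{full} hold for all $n_0\le n\le n_1$. We work on that event.

Let $S$ be admissible, and let $f\in W_S+\C g_0$ satisfy $\|f\|_2\le1$ and $\|f\|_X^2\le e^{-M}$. Let $T(t)$ be the union of the cells with $\avg_Q|f|^2>e^{-t}$. Suppose that $t\le M$ and that $T=T(t)$ has measure at least $2^{-n}$. Then $\int_{T^c}|f|^2\,d\mu\le e^{-t}$. Take $W$ from Lemma \ref{few}, and write $f=f'+f''$ with $f'\in W$ and $f''\perp W$. Then $\|f'\|_2\le1$ and $\|f''\|_2^2\le e^{Cn-t}$. By \eqref{PP},
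\[
\frac1N\sum_{j\in I}|f''(x_j)|^2\le2\sum_Q\mu(Q)\sup_Q|f''|^2\le e^{Cn-t}.
\]
It follows that $G(f')\le e^{Cn-t}\mu(T)$, with a larger $C$.

Proposition \ref{local}, applied to a multiple of $f'$, gives $\avg_Q|f'|^2\le e^{C\tau M-t}$ on three quarters of $T$. Markov's inequality gives $\avg_Q|f''|^2\le4\|f''\|_2^2/\mu(T)\le e^{Cn-t}$ on three quarters of $T$. Both bounds hold on half of $T$. So, for a constant $C_1$,
\[
\mu\big(T(t-C_1\tau M)\big)\le\tfrac12\,\mu(T(t)).
\]
Start from $t=M$ and iterate at most $n+1$ times. Since $(n+1)C_1\tau\le1/2$, we arrive at $\mu(T(M/2))<2^{-n}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{final}
\|f\|_1\le2^{-n/2}+e^{-M/4}\le2^{1-n/2}.
\end{equation}

For $n=n_1$ every cell has measure at least $2^{-n}$. Then $T(M/2)$ is empty and $\|f\|_2<1$. By homogeneity, $\|f\|_2\le\exp(n_1^{10}/2)\|f\|_X$ for all $f\in W_S+\C g_0$. This is \eqref{L2}.

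For \eqref{L1}, let $n=\lfloor(2\log(1/\sigma))^{1/10}\rfloor$. If $n<n_0$, the bound follows from $\|f\|_1\le1$. If $n_0\le n\le2n_1$, use \eqref{final} with $\min(n,n_1)$ in place of $n$. If $n>2n_1$, then $\|f\|_1\le\exp(n_1^{10}/2)\,\sigma\le\exp(-n^{10}/4)$. \qed

\section{Sparse recovery in the spherical harmonic basis}

It remains to find the largest Christoffel function that $s$ spherical harmonics can have near a given point. For $x$ not a pole, let $\nu_x$ be the probability measure with density
\[
\alpha_x(u)=\frac2\pi\,(\sin^2\phi-u^2)^{-1/2},\qquad0\le u<\sin\phi .
\]
Then $\kappa_\eps(x)=\nu_x([(\sin\phi-\eps)_+,\sin\phi])$. This is the largest mass that $\nu_x$ gives to a set of length $\eps$.

Let $P_\ell$ be the Legendre polynomial with $P_\ell(1)=1$. The addition theorem and the Mehler--Heine formula \cite[Theorem 8.1.1]{Sz} give, for each $t\in\R$ and uniformly in $x$,
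\[
\frac1{2\ell+1}\sum_k|Y_\ell^k(x)|^2e^{ikt/\ell}=P_\ell\big(\cos^2\phi+\sin^2\phi\cos(t/\ell)\big)\longrightarrow J_0(t\sin\phi)\qquad(\ell\to\infty).
\]
The limit is the characteristic function of the arcsine law on $[-\sin\phi,\sin\phi]$. By L\'evy's continuity theorem and summation over $\ell$,
\begin{equation}\label{arcsine}
\frac1N\sum_{0<\ell<D}\ \sum_{|k|/\ell\in\Lambda}|Y_\ell^k(x)|^2=\nu_x(\Lambda)+o(1),
\end{equation}
uniformly over intervals $\Lambda$ and over $x$ bounded away from the poles.

\begin{proposition}\label{upper}
For each $\gamma>0$ there is $R\ge1$ such that the following holds for all large $D$. If $S$ is a set of at most $\eps N$ spherical harmonics and $A$ is a cap with center $x$ and radius $R/D$, then $\avg_AK_S\le\kappa_\eps(x)+\gamma$.
\end{proposition}

\begin{proof}
Let $\phi_0$ be the colatitude of $x$. We may assume $\sin\phi_0>\eps$, since otherwise $\kappa_\eps(x)=1$. Fix a small $\beta>0$. Call $(\ell,k)$ \emph{regular} if $\ell\ge\beta D$ and $u:=|k|/\ell\le\sin\phi_0-\beta$. By \eqref{arcsine}, all other indices together contribute at most $\beta^2+C\sqrt{\beta/\eps}+o(1)\le\gamma/3$ to $K_S$ on $A$.

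For a regular index consider the preconditioned function $F(\phi)=(\sin\phi)^{1/2}Y_\ell^k(\phi,0)$ of \cite{RW}. It is real and satisfies
\[
F''+qF=0,\qquad q=\Big(\ell+\frac12\Big)^2-\frac{k^2-1/4}{\sin^2\phi},\qquad\int_0^\pi F^2\,d\phi=2 .
\]
Fix $0<\zeta<\beta/2$. On the interval where $\sin\phi\ge u+\zeta$ we have $q=\ell^2(1-u^2/\sin^2\phi)+O(\ell)\ge c\ell^2$ and $q',q''=O(\ell^2)$, with constants depending only on $\zeta$. On this interval the Liouville--Green approximation \cite[Chapter 6]{Ol} gives
\[
F=a\,q^{-1/4}\big(\cos\Psi+O(1/\ell)\big),\qquad\Psi'=\sqrt q,
\]
for some constant $a$. Integrating $F^2$ over the interval, we get
\[
2\ge\frac{a^2}{2\ell}\Big(\int_{\sin\phi\ge u+\zeta}\frac{\sin\phi\,d\phi}{\sqrt{\sin^2\phi-u^2}}-o(1)\Big).
\]
The integral tends to $\pi$ as $\zeta\to0$, uniformly for $u\le1-\beta$. So $a^2/\ell$ is at most $4/\pi$ plus an arbitrarily small error. For small $\zeta$ and large $D$ it follows that
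\[
|Y_\ell^k|^2\le2\alpha_x(u)\cos^2\Psi+\gamma/6\qquad\text{on }A .
\]
Here $\alpha_x(u)\le1/\beta$, and $\Psi'\ge c_\beta D$ on $A$. Integration by parts along meridians gives $\avg_A\cos^2\Psi=\frac12+O_\beta(1/R)$. For large $R$ we therefore have $\avg_A|Y_\ell^k|^2\le\alpha_x(u)+\gamma/3$.

Let $t=\alpha_x(\sin\phi_0-\eps)$. The $N$ ratios $|k|/\ell$ become equidistributed in $[0,1]$. Using $\alpha_x\le t+(\alpha_x-t)_+$, we obtain
\[
\frac1N\sum_{(\ell,k)\in S\text{ regular}}\alpha_x(|k|/\ell)\le\eps t+\int_0^{\sin\phi_0}(\alpha_x-t)_+\,du+o(1)=\kappa_\eps(x)+o(1).
\]
All estimates are uniform in $x$ and $S$, and the proposition follows.
\end{proof}

The bound is attained by the harmonics whose turning points $\sin\phi=|k|/\ell$ lie just on the polar side of the given point. Their span contains a large space of functions that are negligible away from that point.

\begin{proposition}\label{lower}
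Let $\gamma>0$ and let $x_0$ be a point other than the poles. For every sufficiently small closed cap $A$ centered at $x_0$ there is $c>0$ with the following property. For all large $D$ there is a subspace $E\subset\cH$, consisting of $s$-sparse polynomials, with
\[
\dim E\ge(\kappa_\eps(x_0)-\gamma)\mu(A)N,\qquad\sup_{A^c}|f|\le e^{-cD}\|f\|_2\quad(f\in E).
\]
\end{proposition}

\begin{proof}
Choose an interval $\Lambda\subset[0,1]$ of length less than $\eps$ with $\nu_{x_0}(\Lambda)>\kappa_\eps(x_0)-\gamma/2$. By continuity, if $A$ is small there is a slightly smaller concentric cap $A'$ with
\[
\int_{A'}\nu_x(\Lambda)\,d\mu(x)>(\kappa_\eps(x_0)-\gamma/2)\mu(A).
\]
Fix a small $\beta>0$. Let $S'$ consist of the indices with $0<\ell<(1-\beta)D$ and $|k|/\ell\in\Lambda$. The form $\int_{A'}|f|^2\,d\mu$ on $W_{S'}$ has at most $N$ eigenvalues, all in $[0,1]$. By \eqref{arcsine} its trace is at least $N((\kappa_\eps(x_0)-\gamma/2)\mu(A)-2\beta-o(1))$. The eigenvalues below $\beta$ contribute at most $\beta N$ to the trace. So, for small $\beta$, the remaining eigenvectors span a space $E'$ of dimension at least $(\kappa_\eps(x_0)-\gamma)\mu(A)N$.

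Let $\rho$ be the radius of $A'$, and put
\[
\chi(x)=\Big(\frac{1+x\cdot x_0}{1+\cos\rho}\Big)^{\lfloor\beta D\rfloor},\qquad E=\chi E' .
\]
Then $\chi\ge1$ on $A'$ and $0\le\chi\le e^{-cD}$ off $A$. For $f\in E'$ we get $\|\chi f\|_2\ge\sqrt\beta\,\|f\|_2$, and $|\chi f|\le e^{-cD}\sqrt N\|f\|_2$ off $A$. This gives both assertions, with a smaller $c$.

Finally, multiplication by a Cartesian coordinate changes each of $\ell$ and $k$ by at most one. So the elements of $E$ lie in $\cH$ and involve only indices within $\beta D$ of $S'$ in each coordinate. There are at most $(|\Lambda|+C\beta+o(1))N$ such indices, which is at most $s$ if $\beta$ is small.
\end{proof}

\noindent{\bf Proof of Theorems \ref{main} and \ref{recovery}.}

\smallskip
\emph{Above the threshold.} If $\delta>\delta_w(\eps)$, then by compactness $\lambda\ge\kappa_\eps+2\gamma$ for some $\gamma>0$. By Proposition \ref{upper}, every support of size $s$ is admissible for a suitable $R$. Theorem \ref{density} with $g_0=0$ gives Theorem \ref{main}(a).

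The polynomial $g$ is feasible in \eqref{decoder}. So $f=(\widehat g-g)/2$ satisfies $\|f\|_2\le1$ and $\|f\|_X\le\sigma$. It lies in $W_S+\C g$, where $S$ is the support of $\widehat g$. Theorem \ref{density} with $g_0=g$ gives Theorem \ref{recovery}(a). Since $f$ is $2s$-sparse, Theorem \ref{main}(a) with $2\eps$ gives the first half of Theorem \ref{recovery}(c).

\smallskip
\emph{Below the threshold.} Take $x_0,\gamma,A,E$ as in Proposition \ref{lower}, and consider any points with
\begin{equation}\label{count}
\#\{j:x_j\in A\}\le(\kappa_\eps(x_0)-2\gamma)\mu(A)N .
\end{equation}
The elements of $E$ that vanish at all $x_j\in A$ form a subspace $E_0$ of dimension at least $\gamma\mu(A)N$. Each $f\in E_0$ satisfies $\max_j|f(x_j)|\le e^{-cD}\|f\|_2$.

Let $\Gamma$ be $N^{-1/2}$ times a standard complex Gaussian vector in $E$, and let $g=\Gamma/\|\Gamma\|_2$. Let $\Gamma'$ and $g'$ be their projections onto $E_0$. The vector $g$ is independent of $\|\Gamma\|_2$, and $\E\|\Gamma\|_2\le1$. Since $K_{E_0}\le1$,
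\[
\E\|g'\|_1\ge\E\|\Gamma'\|_1=\frac{\sqrt\pi}2\int K_{E_0}^{1/2}\,d\mu\ge\frac{\sqrt\pi}2\int K_{E_0}\,d\mu\ge\frac{\sqrt\pi}2\,\gamma\mu(A).
\]
Also $\|g'\|_1\le\|g'\|_2\le1$. Hence $\|g'\|_1\ge c$ with probability at least $c$, and then $f=g'/\|g'\|_2$ satisfies \eqref{hidden}.

If $\delta<\delta_w(\eps)$, then $\delta w(x_0)<\kappa_\eps(x_0)-3\gamma$ for some $\gamma>0$ and some $x_0$ other than the poles. For a small cap $A$, the law of large numbers gives \eqref{count} with high probability. This proves Theorem \ref{main}(b).

For Theorem \ref{recovery}(b), note that the law of $g$ does not depend on the points. Given the points, the reflection $g\mapsto g-2g'$ preserves this law. The samples of $g-g'$ are within $e^{-cD}$ of those of $g$ and of those of $g-2g'$. On these data any decoder makes an $L_1$ error of at least $\|g'\|_1$ for one of the two. So, with probability at least $c$ over the points and $g$, some permitted noise causes an error of at least $c$. By averaging, the same holds for some fixed $g$.

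For the second half of Theorem \ref{recovery}(c), choose $\eps'<2\eps$ with $\delta<\delta_w(\eps')$. Theorem \ref{main}(b) with $\eps'$ gives a $2s$-sparse $f$ satisfying \eqref{hidden}. Write it as a difference of two $s$-sparse polynomials with disjoint supports.

Finally, suppose that Theorem \ref{main}(c) fails. Then there are $N_i\to\infty$ and sets of $\lceil\delta N_i\rceil$ points for which no $s$-sparse $f$ satisfies \eqref{hidden} with $c=1/i$. Along a subsequence their counting measures, divided by $N_i$, converge weakly to a measure of mass $\delta$. Its Lebesgue derivative with respect to $\mu$ has integral at most $\delta<\int\kappa_\eps\,d\mu$. So this derivative is less than $\kappa_\eps(x_0)-3\gamma$ at some $x_0$ other than the poles, for some $\gamma>0$. Then \eqref{count} holds for a small closed cap $A$ and all large $i$ in the subsequence. This yields \eqref{hidden} with a constant independent of $i$, a contradiction. \qed

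\begin{thebibliography}{99}\small

\bibitem{ACD} B. Adcock, J. M. Cardenas and N. Dexter. CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. \emph{Adv. Neural Inf. Process. Syst.} 36, 2023.

\bibitem{APSS} G. S. Alberti, D. Poletti, S. Sanna and M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324, 2026.

\bibitem{BBM} A. Bangun, A. Behboodi and R. Mathar. Sensing matrix design and sparse recovery on the sphere and the rotation group. arXiv:1904.11596, 2019.

\bibitem{Ba} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134, 1998.

\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. arXiv:2005.06994, 2020.

\bibitem{BDWZ} N. Burq, S. Dyatlov, R. Ward and M. Zworski. Weighted eigenfunction estimates with applications to compressed sensing. \emph{SIAM J. Math. Anal.} 44, 2012. arXiv:1111.2383.

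\bibitem{CM} A. Cohen and G. Migliorati. Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.} 3, 2017.

\bibitem{Gu} L. Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron. J. Combin.} 15, 2008.

\bibitem{Ko} O. Kovrijkine. Some results related to the Logvinenko--Sereda theorem. \emph{Proc. Amer. Math. Soc.} 129, 2001.

\bibitem{La} H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} 117, 1967.

\bibitem{Ma} J. Marzo. Marcinkiewicz--Zygmund inequalities and interpolation by spherical harmonics. \emph{J. Funct. Anal.} 250, 2007.

\bibitem{Ol} F. W. J. Olver. \emph{Asymptotics and Special Functions}. Academic Press, 1974.

\bibitem{RW} H. Rauhut and R. Ward. Sparse recovery for spherical harmonic expansions. arXiv:1102.4097, 2011.

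\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem{WV} Y. Wu and S. Verd\'u. Optimal phase transitions in compressed sensing. \emph{IEEE Trans. Inform. Theory} 58, 2012.

\end{thebibliography}

\end{document}
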